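# The Balanced Facility Location Problem on Minor-Free Networks: Approximation under Distance Decay and Bounded Oversubscription

Claude

*Autonomous unpublished manuscript*

**Abstract** Schmidt and Singh [16] show that the Balanced Facility Location Problem is $\mathcal{NP}$-hard and solve it heuristically. We study its approximability when each user's preferences fall with distance, in any manner, on a network that excludes a fixed minor, in the plane, or on the sphere. Users are indivisible, and the capacities and the budget are never violated. Call the load that all users together would put on a facility its potential demand, and let $D$ be the sum of these demands. If users may stay unassigned, we compute a solution within $\varepsilon D$ of the optimum in deterministic polynomial time, for every fixed $\varepsilon>0$. The same bound holds for the original model if no potential demand exceeds a fixed multiple $\kappa$ of the capacity, and either $\kappa=1$ or the budget exceeds a constant. If, further, a fixed share of the total capacity is idle at an optimum, the solution is within a factor $1+\varepsilon$ of optimal. Unless $\mathcal P=\mathcal{NP}$, this factor is unattainable without the conditions on the network, the potential demands, and the idle capacity.

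**Keywords** facility location problem · approximation scheme · distance decay · graph separators · complexity

**Mathematics Subject Classification** 90C27 · 68W25 · 90B80

## 1 Introduction

We study the Balanced Facility Location Problem (BFLP), which Schmitt and Singh [17] introduced to decide which recycling centers in Bavaria should stay open. Schmidt and Singh [16] prove that the BFLP is $\mathcal{NP}$-hard. They also give heuristics that compete well with an integer programming solver, but these come without guarantees. Preferences in their instances are computed from distances, a fact that their theory does not use. We ask whether this geography makes near-optimal solutions provably computable.

We keep the notation of [16]. User $i\in I$ has population $U_i>0$, facility $j\in J$ has capacity $C_j>0$, and $0<P_{ij}<1$ is the preference of $i$ for $j$. Assigning $i$ to $j$ adds the weight $W_{ij}=U_iP_{ij}$ to the load $L_j=\sum_iW_{ij}x_{ij}$. For a budget $1\le B\le|J|$, the BFLP is

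$$
\begin{aligned}
z^*=\min_{x,y}\ &\sum_{j\in J}(C_j-L_j)^2/C_j &&&&\text{(1a)}\\
\text{s.t. }&\textstyle\sum_{j}y_j\le B &&&&\text{(1b)}\\
&L_j\le C_j &&\forall j\in J&&\text{(1c)}\\
&\textstyle\sum_j x_{ij}=1 &&\forall i\in I&&\text{(1d)}\\
&x_{ij}\le y_j,\quad x_{ij},y_j\in\{0,1\} &&\forall i\in I,\ j\in J.&&\text{(1e)}
\end{aligned}
$$

The case $B=|J|$ is the Balanced User Assignment Problem of [16]. All data are rational, and $N$ denotes the input length.

Users and facilities are located at vertices of a given connected undirected network $G$, with positive edge lengths and shortest-path distance $d$. We call an instance *distance-monotone* if

$$d(i,j)\le d(i,j')\ \Longrightarrow\ P_{ij}\ge P_{ij'}\qquad\forall i\in I,\ j,j'\in J.$$

Thus each user may have its own decay law, such as an exponential, a power, or a cutoff. Our algorithms assume that $G$ has no $K_h$ minor for a fixed $h\ge3$; planar networks satisfy this with $h=5$. They also apply to Euclidean distance in the plane and to great-circle distance (Remark 4.1).

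The *potential demand* of facility $j$ is $D_j=\sum_{i\in I}W_{ij}$. We write $D(S)=\sum_{j\in S}D_j$ and $D=D(J)$. An instance has *oversubscription at most* $\kappa$ if $D_j\le\kappa C_j$ for all $j$. The case $\kappa=1$ is the sufficient capacity condition of [16], under which the problem is still $\mathcal{NP}$-hard.

Even feasibility of model (1) is $\mathcal{NP}$-hard to decide. We therefore first relax (1d) to an inequality, as is done in [17], and restore it later. We also allow a more general objective:

$$\hat z=\min_{x,y}\Big\{\sum_{j\in J}f_j(L_j):\ \text{(1b), (1c), (1e)},\ \ \sum_jx_{ij}\le1\ \ \forall i\in I\Big\}.\tag{2}$$

Here $C_j\ge0$, and $f_j$ is any 2-Lipschitz function on $[0,C_j]$ that can be evaluated in polynomial time. The choice $f_j(L)=(C_j-L)^2/C_j$ gives a relaxation of model (1). The choice $f_j(L)=-L$ gives single-source capacitated maximal covering with distance decay.

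Separator-based approximation goes back to Lipton and Tarjan [14]. Without capacities, Voronoi and Delaunay graphs yield polynomial-time approximation schemes (PTASs) for hitting disks [15], for $k$-median on minor-free networks [7], and for geometric maximum coverage [4]. With capacities, schemes are known for planar domination with bounded demands and capacities [3], for planar vertex cover [13], and for $k$-median in the plane with unit demands and uniform capacities [6]. In model (1), by contrast, each user can reach every facility, is indivisible, and has a different weight at each facility. We know of no earlier approximation scheme for this setting.

Our contributions are as follows. Items (i)–(iii) concern distance-monotone instances on $K_h$-minor-free networks, with fixed $h$ and $\varepsilon$.

(i) We solve model (2) within $\varepsilon D$ in deterministic polynomial time, for arbitrary populations, capacities, and budget (Theorem 4.1).

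(ii) We obtain the same bound for model (1) when the oversubscription is at most a fixed integer $\kappa$, and either $\kappa=1$ or $B\ge144\kappa/\varepsilon$ (Theorem 4.2).

(iii) If, in addition, an optimal solution leaves a fixed share of the total capacity idle, we obtain the factor $1+\varepsilon$ for objective (1a). For $\kappa>1$ this needs a larger constant lower bound on $B$ (Corollary 4.1).

(iv) Unless $\mathcal P=\mathcal{NP}$, there is no PTAS with unbounded oversubscription, even on a path with exponential decay. The conditions on the network and the idle capacity are also needed, as is some lower bound on $B$ (Section 2).

Three ideas drive the algorithm. First, removing a facility and forbidding every user to travel at least as far as that facility costs at most twice its potential demand. Hence separators in a Voronoi graph split the instance. Second, facilities too valuable to remove can be set aside, and only logarithmically many accumulate along any branch of the recursion. Third, a linear program controls their loads with a constant number of labels per facility.

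Section 2 proves the hardness results. Section 3 solves model (2) when the users' options lie along the paths of a shallow forest. Section 4 constructs such a forest and derives the main theorems. We conclude in Section 5.

## 2 Complexity

We first identify the conditions that an approximation scheme requires. Our reductions start from two known results.

**Lemma 2.1** ([1]) *Unless $\mathcal P=\mathcal{NP}$, the maximum independent set problem on cubic graphs has no PTAS.*

**Lemma 2.2** ([11]) *It is $\mathcal{NP}$-hard to decide whether given positive integers can be split into two parts of equal sum.*

**Theorem 2.1** *Unless $\mathcal P=\mathcal{NP}$, model (1) has no PTAS on any of the following classes of distance-monotone instances:*

*(a) the network is a path and $P_{ij}=2^{-d(i,j)-1}$;*

*(b) the network is a path, all populations are equal, and the oversubscription is at most $|J|$;*

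*(c) the network is arbitrary, $P_{ij}=2^{-d(i,j)-1}$, and the oversubscription is at most 1.*

*This holds even if a feasible solution is given, $B\ge|J|/4$, and the budget forces a third of the total capacity to be closed.*

*Proof.* Take a cubic graph on the vertices $1,\dots,n$, which we may assume is connected. Its independence number lies in $[n/4,n/2]$. For each integer $q$ in this range, we create a user for every edge, a facility for every vertex, and one spare facility. We set $B=q+1$. In each class we choose the data so that:

- every capacity lies in $[3,3+1/n]$;
- the three edges at vertex $j$ fit into facility $j$ together, and give it load at least 3;
- any set of users that fits into $j$ and omits one of these edges gives it load at most $2+1/n$;
- all users together give the spare facility load at most $1/n$.

For (a), put facility $j$ at the point $2nj$ of a line and the spare facility at 0, all with capacity 3. Put the user of edge $ab$, where $a<b$, at the point $n(a+b)$, with population $2^{n(b-a)+1}$. Its weight is 1 at $a$ and $b$. At facilities between them its weight is at least $4^n$, so it does not fit. At all others its weight is at most $4^{-n}$.

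For (b), we perturb nearly equal weights, as in [5]. Put all users at 0 with population 2, facility $j$ at $j$, and the spare facility at $n+1$. Let $\lambda=1/(6n^2)$. Set $W_{ij}=1+2\lambda(n-j)$ if edge $i$ contains $j$, and make it larger by $\lambda$ otherwise. These weights decrease in $j$. Set $C_j=3+6\lambda(n-j)$, so that three users fit into $j$ only if they are its three edges. The spare facility has capacity 3 and all weights $\lambda$.

For (c), use the cubic graph as the network. Give each edge length $2n$ and put its user, of population $2^{n+1}$, at its midpoint. Attach the spare facility to vertex 1 by an edge of length $2n$. A user has weight 1 at its two endpoints and at most $4^{-n}$ elsewhere. With all capacities equal to $3+1/n$, we have $D_j\le C_j$.

In each case, assigning everyone to the spare facility is feasible. Every solution closes at least $n/2$ facilities, which hold at least a third of the capacity.

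Now let $q$ be the independence number. Opening a maximum independent set and the spare facility shows that $z^*\le3(n-q)+5$. Conversely, consider a solution of value $z$ in which $s$ vertices receive all three of their edges. These vertices are independent. Every other open vertex contributes at least $1/3-1/n$ to (1a), and every closed vertex at least 3. As at most $q+1$ vertices are open,

$$z\ge3(n-q)+(q-s)/3-4.$$

Thus $z\le(1+\varepsilon)z^*$ with $\varepsilon\le1$ implies $s\ge q-9\varepsilon n-42\ge(1-36\varepsilon)q-42$. Trying every $q$, and solving small graphs by enumeration, would give a PTAS that contradicts Lemma 2.1. □

The next statement is a padded form of the partition reduction in [16].

**Proposition 2.1** *Consider instances on a path with $P_{ij}=2^{-d(i,j)-1}$ and oversubscription at most 3. For every fixed $B\ge2$, it is $\mathcal{NP}$-hard to decide whether $z^*=0$. For $B=2$, it is $\mathcal{NP}$-hard to decide feasibility.*

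*Proof.* Take positive integers $t_1,\dots,t_p$ with sum $2S$. At the point 0, put two facilities of capacity $S$ and users of populations $2t_1,\dots,2t_p$. At each of the points $B,2B,\dots,(B-2)B$, put a facility of capacity $S$ and a user of population $2S$.

The users at other points contribute at most $BS2^{-B}<S$ to the potential demand of any facility. Hence the oversubscription is at most 3, and a facility away from 0 can be full only if it receives its own user. So $z^*=0$ exactly when the integers can be split evenly. For $B=2$, this is also the condition for feasibility. Lemma 2.2 completes the proof. □

## 3 An algorithm for shallow instances of model (2)

In this section we use no geometry. We assume instead the following structure, which Section 4 constructs.

**Definition 3.1** A *list structure of depth $\Delta$* consists of a rooted forest on $J$ and a list $J_i\subseteq J$ for each user. Every root-to-leaf path has at most $\Delta$ facilities, and every list is contained in one such path.

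Let $z_{\rm list}$ be the optimum of model (2) when each user may be assigned only within its list. Write $m=|J|$, and fix $\delta\in(0,1)$ with $\sqrt\delta$ rational.

We will have $\Delta=O(\log N)$. Dynamic programming with rounded loads, as in [12], keeps polylogarithmically many values per facility, and so takes time $N^{O(\log\log N)}$. We keep only a constant number, and enforce them in conditional expectation. Linear programs over root-to-node histories, rounded from the top down, appear for example in [10].

### 3.1 Groups and labels

We turn the forest into a tree by adding a root 0. Each user with a nonempty list becomes a leaf below the deepest facility in its list. We then insert dummy nodes so that every node has at most two children.

The facilities and the root are called *resources*, and each has weighted *items*. The items of facility $j$ are the users $i$ with $j\in J_i$, with weights $W_{ij}$. The items of the root are the facilities, each with weight 1; we put $D_0=m$. Thus the items of any resource $r$ are descendants of $r$, and weigh at most $D_r$ in total.

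We divide the items of $r$ into *groups*, each with a node called its *top*. An item is *large* if its weight exceeds $\delta D_r$, and *small* otherwise. A large item forms a group by itself and is its own top. To group the small items, we scan the subtree of $r$, visiting children before parents. At node $t$, consider the ungrouped small items in the subtree of $t$. If they weigh at least $\delta D_r$, or if $t=r$, they become a *small group* with top $t$.

A small group weighs at most $3\delta D_r$, because $t$ and each of its children contribute at most $\delta D_r$. Every group but the last weighs at least $\delta D_r$, so $r$ has at most $2/\delta$ groups.

A *plan* for $r$ gives each of its groups $\Gamma$ a target $T_\Gamma$. For a large item, the target is zero or the item's weight. For a small group, it is a multiple of $\delta^2D_r$ in $[0,3\delta D_r]$. We write $T_r$ for the sum of the targets. The possible *labels* of the nodes are:

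- for user $i$, a member of $J_i$, or *none*;
- for facility $j$, a plan with $T_j\le C_j$, or *closed*, in which case all its targets are zero;
- for the root, a plan with $T_0\ge m-B-2\delta m$;
- for a dummy node, a single fixed label.

A resource has at most $\Lambda=(4/\delta)^{2/\delta}+1$ labels. A user is *delivered* to facility $j$ if its label is $j$. A facility is *delivered* to the root if its label is *closed*. Let $V_\Gamma$ be the weight of the items of $\Gamma$ that are delivered to its resource.

### 3.2 A linear program

The *history* $H_t$ of node $t$ is the sequence of labels from the root to $t$, inclusive. A node has at most $(\Delta+1)\Lambda^{\Delta+1}$ possible histories. We use a variable $\mu_t(\alpha)\ge0$ for each possible history $\alpha$ of $t$. For every node $t$ with parent $p$, and every history $\alpha$ of $p$, we require

$$\sum_{\ell}\mu_t(\alpha,\ell)=\mu_p(\alpha),\tag{3a}$$

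where $\ell$ ranges over the labels of $t$. At the root, the variables must sum to 1.

A solution of (3a) defines a random labeling. Given $H_p=\alpha$, node $t$ draws label $\ell$ with probability $\mu_t(\alpha,\ell)/\mu_p(\alpha)$, using fresh randomness. Then $\Pr[H_t=\alpha]=\mu_t(\alpha)$. We minimize $\mathbb E\sum_{j\in J}f_j(T_j)$ subject to (3a) and

$$\mathbb E\big[(V_\Gamma-T_\Gamma)\,\mathbf 1\{H_t=\alpha\}\big]\ge0\tag{3b}$$

for every group $\Gamma$ and every history $\alpha$ of its top $t$.

Model (3) is a linear program. Indeed, $H_j$ determines $T_j$, and $H_t$ determines $T_\Gamma$. The history of each item of $\Gamma$ determines both $H_t$ and whether the item is delivered. Each expectation is therefore a linear combination of the variables.

**Lemma 3.1** *Model (3) is feasible and has value at most $z_{\rm list}+4\delta D$.*

*Proof.* Take a solution of value $z_{\rm list}$, with loads $L_j$. Label the users by their assignments, and label the unused facilities *closed*. For each group, let $T_\Gamma$ be the largest permitted target not exceeding $V_\Gamma$.

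Rounding loses at most $(2/\delta)\delta^2D_r=2\delta D_r$ at resource $r$. Hence $L_j-2\delta D_j\le T_j\le L_j\le C_j$. At least $m-B$ facilities are closed, so $T_0\ge m-B-2\delta m$. This deterministic labeling is thus feasible for model (3), and the Lipschitz property bounds its value. □

Fix an optimal solution of model (3). For a small group $\Gamma$ with top $t$, put $\xi_\Gamma=V_\Gamma-\mathbb E[V_\Gamma\mid H_t]$. Let $\Xi_r$ be the sum of $\xi_\Gamma$ over the small groups of $r$.

**Lemma 3.2** *For every resource $r$, we have $\mathbb E\,\Xi_r^2\le\delta D_r^2$. Further, every labeling of positive probability has two properties. Each large item of $r$ with a nonzero target is delivered. The delivered small items of $r$ fall short of their total target by at most $|\Xi_r|$.*

*Proof.* Constraint (3b) says that $\mathbb E[V_\Gamma\mid H_t]\ge T_\Gamma$. For a large item, $H_t$ determines $V_\Gamma$, so $V_\Gamma\ge T_\Gamma$. For a small group, it gives $V_\Gamma\ge T_\Gamma+\xi_\Gamma$. This proves the two properties.

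Now take two small groups $\Gamma$ and $\Gamma'$ of $r$, where $\Gamma$ was formed first and has top $t$. Neither the top of $\Gamma'$ nor any of its items lies in the subtree of $t$. Condition on the labels of all nodes that are not proper descendants of $t$. This determines $\xi_{\Gamma'}$. The distribution of the remaining labels depends only on $H_t$, so $\xi_\Gamma$ has conditional mean zero. Hence $\mathbb E[\xi_\Gamma\xi_{\Gamma'}]=0$.

If $\Gamma$ has weight $w_\Gamma$, then $V_\Gamma\in[0,w_\Gamma]$, so $\mathbb E\,\xi_\Gamma^2\le w_\Gamma^2/4$. Therefore

$$\mathbb E\,\Xi_r^2=\sum_\Gamma\mathbb E\,\xi_\Gamma^2\le\frac{3\delta D_r}{4}\sum_\Gamma w_\Gamma\le\delta D_r^2.\qquad\square$$

### 3.3 Rounding

Procedure 1 converts a labeling into a solution that meets the capacities and the budget exactly.

> **Procedure 1** `repair`
>
> **Input:** a labeling of positive probability. **Output:** a feasible solution of model (2).
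>
> 1. Assign to each facility its large items with nonzero targets and its delivered small items.
> 2. At each facility $j$, unassign small items one at a time while the load exceeds $T_j$.
> 3. If $B+e$ facilities are not labeled *closed*, where $e>0$, empty the $e$ of them with the smallest potential demands.

**Proposition 3.1** *Given a list structure of depth $\Delta$, a deterministic algorithm finds a feasible solution of model (2) of value at most*

$$z_{\rm list}+8\sqrt\delta\,(1+m/B)\,D$$

*in time $\Lambda^{O(\Delta)}N^{O(1)}$.*

*Proof.* By Lemma 3.2, Step 1 assigns a user only to the facility named by its label. The large items assigned to $j$ weigh at most $T_j$, so Step 2 ends with

$$T_j-|\Xi_j|-\delta D_j\le L_j\le T_j\le C_j.$$

In particular, closed facilities are empty. At least $T_0-|\Xi_0|$ facilities are closed, so $e\le2\delta m+|\Xi_0|$. The facilities emptied in Step 3 have total potential demand at most $eD/B$. Thus the output is feasible.

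Put $A_r=\frac12\big(\sqrt\delta D_r+\Xi_r^2/(\sqrt\delta D_r)\big)$. Then $|\Xi_r|\le A_r$, and Lemma 3.2 gives $\mathbb EA_r\le\sqrt\delta D_r$. The value of the output is at most

$$\Psi=\sum_{j\in J}\big(f_j(T_j)+2A_j+2\delta D_j\big)+2(2\delta m+A_0)\frac DB.$$

By Lemma 3.1,

$$\mathbb E\Psi\le z_{\rm list}+(6\delta+2\sqrt\delta)D+(4\delta+2\sqrt\delta)\frac mBD,$$

which is at most the stated bound.

It remains to remove the randomness. Each $\Xi_r$ is a sum over items, and each summand is a function of that item's history. Hence $\Psi$ is a sum of polynomially many terms, each depending on at most two histories. Given the labels on any set of nodes closed under taking ancestors, we can compute the conditional expectation of $\Psi$ by enumerating pairs of histories. We fix labels from the top down, always choosing one of positive conditional probability that does not increase this expectation. The final labeling has $\Psi\le\mathbb E\Psi$. All steps, including solving model (3), take time polynomial in $N$ and the number of histories. □

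## 4 Approximation schemes for the BFLP

### 4.1 Background

Throughout this section, the instance is distance-monotone and $G$ has no $K_h$ minor. We move each facility to its own pendant vertex, attached by an edge of length 1. This preserves both assumptions.

For a nonempty set $Z\subseteq J$, give each vertex of $G$ to its nearest facility in $Z$, breaking ties by index. The vertices given to $j$ form its *cell*. The *Voronoi graph* $G_Z$ has vertex set $Z$, and joins two facilities if an edge of $G$ joins their cells. The following property is standard; compare [7, 15].

**Lemma 4.1** *The graph $G_Z$ has no $K_h$ minor. For every user $i$ and every $\rho\le\infty$, the set $\{j\in Z:d(i,j)<\rho\}$ is empty or induces a connected subgraph of $G_Z$.*

*Proof.* Let $u$ be in the cell of $j$. A facility that beats $j$ at a vertex of a shortest path from $u$ to $j$ would also beat it at $u$. Hence cells are connected, and $G_Z$ is a minor of $G$.

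Next, let $d(i,j)<\rho$ and follow a shortest path from $i$ to $j$. If a vertex $u$ of this path lies in the cell of $j'$, then $d(i,j')\le d(i,u)+d(u,j)<\rho$. The cells along the path thus give a walk within the stated set. It leads from the facility whose cell contains $i$ to $j$. □

**Remark 4.1** Lemma 4.1 is our only use of the network. For rational points on a sphere, take $G_Z$ to be the graph of the convex hull of $Z$. For rational points in the plane, first lift $(a,b)$ to $(a,b,a^2+b^2)$. Facilities that share a location are attached as leaves to one of them. These graphs are planar. Balls correspond to open halfspaces, and the vertices of a polytope in an open halfspace induce a connected subgraph. All results below therefore hold for great-circle and planar Euclidean distances, with $h=5$.

We also need separators with vertex costs. Djidjev [8] proves a bound of the following form for planar graphs. Our proof is that of Alon, Seymour, and Thomas [2], with costs in place of cardinalities.

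**Lemma 4.2** *Let $F$ be a $K_h$-minor-free graph with vertex costs $w_v>0$, and let $\sigma^2=\sum_vw_v^2$. In polynomial time we can find a set $X$ of cost at most $h^{3/2}\sigma$ such that every component of $F-X$ has $\sum w_v^2\le\sigma^2/2$.*

*Proof.* Let $\tau=\sqrt h\,\sigma$, and call a set *heavy* if its squared costs sum to more than $\sigma^2/2$. We maintain disjoint, connected, pairwise adjacent sets $M_1,\dots,M_k$, and a heavy component $Q$ of the graph obtained by deleting them. For each $a$, the set $X_a$ of vertices in $M_a$ adjacent to $Q$ must cost at most $\tau$. Necessarily $k<h$.

We start with $k=0$ and the heavy component of $F$; if there is none, we return $X=\emptyset$. In each round, we first discard every $M_a$ that is not adjacent to $Q$. Let $Q_a\subseteq Q$ consist of the vertices adjacent to $M_a$. We claim that we can find $Y\subseteq Q$, of cost at most $\tau$, such that either

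(a) $Y$ is nonempty, connected, and meets every $Q_a$; or

(b) no component of $Q-Y$ meets every $Q_a$.

For $k=0$, any single vertex satisfies (a). Otherwise take $k$ copies of the graph on $Q$. For $a\ge2$, join the $(a-1)$th and $a$th copies of each vertex of $Q_a$. Let $\pi(u)$ be the least vertex cost of a path from the first copy of $Q_1$ to $u$. If a vertex in the last copy has $\pi\le\tau$, its path projects to a set satisfying (a).

If not, then for each $\theta\in[0,\tau]$ the set $\{u:\pi(u)-w_u\le\theta<\pi(u)\}$ meets every path from the first copy of $Q_1$ to the last copy of $Q$. Its average cost over $\theta$ is at most $k\sigma^2/\tau\le\tau$. Let $Y$ be the projection of the cheapest such set. Then (b) holds, since a component meeting every $Q_a$ would lift to a path that avoids the set.

If $Q-Y$ has no heavy component, we return $X=Y\cup X_1\cup\dots\cup X_k$. Its cost is at most $h\tau$. No component outside $Q$ is heavy, because $Q$ is.

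Otherwise, let $Q'$ be the heavy component of $Q-Y$. In case (a), we add $Y$ as $M_{k+1}$ and replace $Q$ by $Q'$. In case (b), $Q'$ misses some $Q_a$. We enlarge $M_a$ to the component containing it in the graph on $M_a\cup(Q\setminus Q')$. We then replace $Q$ by the component of its remaining vertices that contains $Q'$. By maximality, any vertex of the enlarged $M_a$ adjacent to the new $Q$ is adjacent to $Q'$, and hence lies in $Y$.

In both cases the invariant is preserved and $Q$ shrinks; in case (b) it loses the nonempty set $Q_a$. So the number of rounds is at most the number of vertices. □

### 4.2 The decomposition

For $Z\subseteq J$, write $\|Z\|=(\sum_{j\in Z}D_j^2)^{1/2}$. Fix $\eta\in(0,1)$. Procedure 2 builds a forest and a set $X$ of removed facilities, starting from $X=\emptyset$ and the call `split`$(J,\text{none})$. Setting aside costly vertices before separating is an idea also used by Dvořák [9]. Here, we must recompute the Voronoi graph afterwards, since users may travel past a facility that was set aside.

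> **Procedure 2** `split`$(Z,p)$
>
> **Input:** a set $Z\subseteq J$ and a parent $p$. **Output:** additions to the forest and to $X$.
>
> 1. If $Z=\emptyset$, return.
> 2. If some $j\in Z$ has $D_j>\eta\|Z\|$, make $j$ a child of $p$, or a root if there is no parent. Call `split`$(Z\setminus\{j\},j)$ and return.
> 3. Apply Lemma 4.2 to $G_Z$ with costs $D_j$, and add the resulting separator $X_Z$ to $X$.
> 4. Call `split`$(Z',p)$ for every component $Z'$ of $G_Z-X_Z$.

When the procedure ends, each user keeps the facilities strictly nearer than every removed one:

$$J_i=\{j\in J:\ d(i,j)<d(i,x)\ \text{ for all }x\in X\}.$$

**Proposition 4.1** *Procedure 2 runs in polynomial time and gives a list structure on $J\setminus X$ of depth*

$$\Delta\le1+\frac2{\eta^2}\ln\frac{\max_jD_j}{\eta\min_jD_j}.$$

*In every assignment, the users assigned outside their lists have total assigned weight at most $4h^{3/2}\eta D$.*

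*Proof.* Each call recurses on disjoint proper subsets of its input, so the running time is polynomial.

*The lists.* Consider a call that reaches Step 3. The set $J_i\cap Z$ has the form described in Lemma 4.1, and it avoids $X_Z$. Hence it lies in one component of $G_Z-X_Z$. Each list therefore follows a single branch of the recursion, and lies on a single root-to-leaf path.

*The depth.* Let the facilities on such a path be chosen in Step 2 from the sets $Z_1\supset\dots\supset Z_\Delta$. Then

$$\|Z_1\|<\max_jD_j/\eta,\qquad\|Z_{s+1}\|^2\le(1-\eta^2)\|Z_s\|^2,\qquad\|Z_\Delta\|\ge\min_jD_j.$$

Together these give the bound on $\Delta$.

*The weight.* In Step 3,

$$D(X_Z)\le h^{3/2}\|Z\|=h^{3/2}\sum_{j\in Z}D_j\cdot\frac{D_j}{\|Z\|}.$$

Fix $j$ and consider the successive executions of Step 3 with $j\in Z$. In each, $D_j/\|Z\|\le\eta$. By Lemma 4.2, this ratio grows by a factor of at least $\sqrt2$ from one execution to the next. The ratios thus sum to at most $\eta/(1-2^{-1/2})<4\eta$. Summing over $j$ gives $D(X)\le4h^{3/2}\eta D$.

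Finally, suppose user $i$ is assigned to $j\notin J_i$. Some $x\in X$ has $d(i,x)\le d(i,j)$, so distance monotonicity gives $W_{ij}\le W_{ix}$. Each user is assigned at most once. The total weight of such assignments is therefore at most $\sum_{i}\sum_{x\in X}W_{ix}=D(X)$. □

### 4.3 The scheme for model (2)

> **Algorithm 1** `split and round`
>
> **Input:** an instance of model (2) and a rational $\varepsilon\in(0,1]$. **Output:** a feasible solution.
>
> 1. Set $\eta=\varepsilon/(26h^2)$. Discard every facility with $D_j\le\eta D/B$.
> 2. Run Procedure 2 on the remaining facilities.
> 3. Apply Proposition 3.1 to the resulting list structure, with $\delta=\eta^4$. If no facility remains, assign nobody.

**Theorem 4.1** *For every distance-monotone instance on a $K_h$-minor-free network, Algorithm 1 returns a feasible solution of model (2) of value at most $\hat z+\varepsilon D$. It is deterministic and runs in time*

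$$(2R/\varepsilon)^{O_h(\varepsilon^{-7})}N^{O(1)},\qquad\text{where }R=\max\{1,\ B\max_jD_j/D\}\le B.$$

*Proof.* Start from an optimal solution of model (2). It uses at most $B$ facilities, so emptying those discarded in Step 1 raises its value by at most $2\eta D$. Next, unassign every user that is assigned outside its list. By Proposition 4.1, this raises the value by at most $8h^{3/2}\eta D$. The solution now respects the lists. Discarded and removed facilities contribute only the constants $f_j(0)$.

At most $B/\eta$ facilities survive Step 1. The error in Proposition 3.1 is therefore at most $8\eta^2(1+1/\eta)D\le16\eta D$. The total error is at most $(18+8h^{3/2})\eta D\le\varepsilon D$.

The surviving potential demands differ by a factor of at most $R/\eta$. Hence $\Delta\le1+2\eta^{-2}\ln(R/\eta^2)$. Since $\ln\Lambda=O(\eta^{-5})$, Proposition 3.1 gives the running time. □

If no potential demand exceeds a constant multiple of the average, then $R$ is bounded. In that case the exponent of $N$ does not depend on $\varepsilon$.

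### 4.4 Assigning every user

We now restore constraint (1d), taking $f_j(L)=(C_j-L)^2/C_j$. The main observation is that $O(\kappa)$ facilities can hold all but $O(\kappa)$ of the users.

**Theorem 4.2** *Fix $h$, an integer $\kappa\ge1$, and a rational $\varepsilon\in(0,1]$. Consider distance-monotone instances on $K_h$-minor-free networks with oversubscription at most $\kappa$, where $\kappa=1$ or $B\ge144\kappa/\varepsilon$. A deterministic polynomial-time algorithm either correctly reports that model (1) is infeasible, or returns a feasible solution of value at most $z^*+\varepsilon D$.*

*Proof.* Each $f_j$ decreases on $[0,C_j]$. Thus assigning further users within the capacities never raises the objective.

If $\kappa=1$, run Algorithm 1 and put all unassigned users in any open facility, opening one if there is none. Capacities hold because $D_j\le C_j$, and the bound follows from $\hat z\le z^*$.

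Now let $B\ge144\kappa/\varepsilon$. Let $Q$ consist of the $16\kappa$ facilities with the smallest potential demands, so that $D(Q)\le16\kappa D/B$. Put

$$s_i=\frac1{16\kappa}\sum_{j\in Q}\frac{W_{ij}}{C_j}.$$

Then $\sum_is_i\le\kappa$. Call user $i$ *bulky* if $s_i>1/4$, and *ordinary* otherwise. Fewer than $4\kappa$ users are bulky.

Enumerate the assignments of the bulky users that respect the capacities. There are at most $|J|^{4\kappa}$ of them. If there is none, model (1) is infeasible. For each such assignment, with loads $b_j$, perform two steps.

1. Run Algorithm 1 with accuracy $\varepsilon/2$ on the ordinary users and the facilities $J\setminus Q$. Use the capacities $C_j-b_j$, the functions $L\mapsto f_j(b_j+L)$, and the budget $B-20\kappa$.
2. Take the users that remain unassigned one at a time. Put user $i$ in a facility $j\in Q$ that holds no bulky user, is at most half full, and has $W_{ij}/C_j\le2s_i$.

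Return the best solution found.

We check that the facility required in Step 2 exists. At least $8\kappa$ facilities of $Q$ have $W_{ij}/C_j\le2s_i$. Fewer than $4\kappa$ hold a bulky user. The utilizations $L_j/C_j$ of the other facilities of $Q$ sum to at most $2\sum_is_i\le2\kappa$, so fewer than $4\kappa$ of them are more than half full. A suitable facility remains, and the user fits because $2s_i\le1/2$. At most $(B-20\kappa)+16\kappa+4\kappa=B$ facilities are used. Every solution produced is thus feasible for model (1).

Finally, consider the iteration that assigns the bulky users as an optimal solution does. In that optimal solution, unassign the ordinary users in $Q$. Suppose $p>B-20\kappa$ facilities still hold ordinary users. Then also unassign those users at the $p-B+20\kappa$ of these facilities with the smallest potential demands. Since $p\le B$, this second operation removes weight at most

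$$\frac{p-B+20\kappa}{p}\,D\le\frac{20\kappa}{B}D.$$

What remains is feasible for Step 1, and objective (1a) has risen by at most $2(16+20)\kappa D/B\le\varepsilon D/2$. Algorithm 1 loses at most another $\varepsilon D/2$, and Step 2 loses nothing. □

**Corollary 4.1** *Fix $h$, an integer $\kappa\ge1$, and rationals $\gamma,\varepsilon\in(0,1]$. Consider feasible distance-monotone instances on $K_h$-minor-free networks such that:*

- *the oversubscription is at most $\kappa$;*
- *some optimal solution has $\sum_jL_j\le(1-\gamma)\sum_jC_j$;*
- *either $\kappa=1$ or $B\ge144\kappa^2/(\varepsilon\gamma^2)$.*

*A deterministic polynomial-time algorithm returns a feasible solution of model (1) of value at most $(1+\varepsilon)z^*$.*

*Proof.* For that optimal solution, the Cauchy–Schwarz inequality gives

$$z^*\ge\frac{\big(\sum_j(C_j-L_j)\big)^2}{\sum_jC_j}\ge\gamma^2\sum_jC_j\ge\frac{\gamma^2D}{\kappa}.$$

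Apply Theorem 4.2 with accuracy $\varepsilon\gamma^2/\kappa$. □

The second condition can often be read from the input. It holds if the budget forces a share $\gamma$ of the capacity to close, as in the application that motivates the BFLP. It also holds if $\sum_i\max_jW_{ij}\le(1-\gamma)\sum_jC_j$.

## 5 Conclusion

On minor-free networks with distance decay, the BFLP can be approximated to any fixed accuracy in polynomial time, provided that the oversubscription is bounded, a fixed share of the capacity is idle, and the budget is not too small. Users stay indivisible and every constraint holds exactly. Geography alone is not enough: with unbounded oversubscription there is no PTAS even on a path, unless $\mathcal P=\mathcal{NP}$.

These results are theoretical. The running time grows steeply with $1/\varepsilon$, and we have not measured the oversubscription of the Bavarian instances. Also, the last step in Theorem 4.2 may send leftover users to distant facilities, which model (1) permits but a planner may not want.

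Two questions remain. The first is whether the exponent of $N$ in Theorem 4.1 can be made independent of $\varepsilon$ for all potential demands. The second is whether, for bounded oversubscription, the error can be reduced to $\varepsilon(\sum_jC_j-z^*)$. That bound would be stronger when only a small part of the total capacity is used.
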